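\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\re}{\operatorname{Re}}

\title{Speed Limit for the Ergodic Theorem and for Stabilization of an Age-Structured Chemostat}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how fast an age-structured chemostat with constant substrate can be stabilized by its dilution rate, for the most favorable birth modulus. Let $R$ be the ratio of the maximum reproductive age to the mean generation time. We prove that as $R\to\infty$, the supremum of the achievable exponential decay rates per generation is
\[
e^{\gamma}\left(\ln R+\ln\ln R+\gamma+\ln 2-\tfrac12\right)+o(1),
\]
where $\gamma$ is Euler's constant. Populations that attain the leading term have a unique limiting distribution of rescaled parental ages, whose tail is Dickman's function. We also find the supremum exactly when $1<R\le 1.48$.
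\end{abstract}

\section{Introduction}

The strong ergodic theorem of demography says that an age-structured population forgets the shape of its initial age profile exponentially fast. Karafyllis, Malisoff, and Krstic \cite{KMK} used it to stabilize an age-structured chemostat by a bounded sampled-data feedback. Later work treated unknown equilibrium dilution rates \cite{KK}, tracking \cite{SKK}, actuator dynamics \cite{HKKD}, and stability with substrate dynamics \cite{KTK}. When the substrate is constant, dilution changes the size of the population but not the shape of its profile. The rate in the ergodic theorem therefore limits every controller, and it is natural to ask how large that rate can be.

The rate is the gap between the real root of Lotka's equation and the real parts of its other roots. Demographers have studied how these roots depend on the fertility schedule \cite{Coale,Wachter}, and there are many lower bounds for the gap under assumptions on the kernel \cite{BCF,Bax,FGM,KK}. Our question calls for an upper bound that covers all kernels. The closest result that we know is due to Michelen and Sahasrabudhe \cite[Theorem 1.2]{MS}. They show that a distribution on $\{0,\dots,n\}$ with standard deviation $\varsigma$, whose generating function has no zero within $\delta\in(0,1)$ of $1$, is within $O(\ln n/(\delta\varsigma))$ of a normal law. A decreasing distribution is far from normal, so this gives a logarithmic upper bound in the lattice analog of our problem. It does not identify the best constant or the extremal populations.

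In this paper, we maximize the gap for a given maximum reproductive age and a given mean generation time. When the ratio of these ages tends to infinity, we find the supremum of the gap per generation up to an error that tends to zero, and we identify the limiting optimal population. When the ratio is at most $1.48$, we find the supremum exactly. To our knowledge, this extremal problem has not been studied before.

\subsection*{Definitions and Notation}
The class $PC^1$ consists of the continuous, piecewise continuously differentiable functions, as in \cite{KMK}. Unless stated otherwise, functions are extended by zero outside their domains. We write $\hat g(s)=\int e^{-st}g(t)\dd t$, and $g^{*j}$ is the $j$-fold convolution of $g$. The relation $u\asymp v$ means that $u/v$ lies between two positive constants. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$. Euler's constant is $\gamma$. Dickman's function $\rho$ is the continuous function such that $\rho(u)=1$ for $u\le1$ and $u\rho'(u)=-\rho(u-1)$ for $u>1$.

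\section{Main Result on Achievable Decay Rates}

\subsection{Statement of Problem and Theorem}
The model from \cite{KMK} is
\begin{equation}\label{pde}
\frac{\partial f}{\partial t}+\frac{\partial f}{\partial a}=-\big(\mu(a)+D(t)\big)f,\qquad
f(t,0)=\int_0^Ak(a)f(t,a)\dd a
\end{equation}
for $t\ge0$ and $a\in[0,A]$. The mortality $\mu\ge0$ is continuous, the birth modulus $k\ge0$ is of class $PC^1$, and the piecewise continuous control $D$ takes values in $[D_{\min},D_{\max}]\subset(0,\infty)$. Initial profiles are positive, of class $PC^1$, and satisfy the boundary condition. We assume that for some $D^*\in(D_{\min},D_{\max})$, the function
\begin{equation}\label{kernel}
G(a)=k(a)\exp\Big(-D^*a-\int_0^a\mu(r)\dd r\Big)
\end{equation}
has integral $1$. The target is $f^*(a)=M\exp(-D^*a-\int_0^a\mu(r)\dd r)$ for a constant $M>0$, and the error is
\[
w(t)=\max_{0\le a\le A}\big|\ln\big(f(t,a)/f^*(a)\big)\big|.
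\]
Let $y(t)=\int_0^Ap(a)f(t,a)\dd a$, where $p\ge0$ is continuous and not identically zero, and let $y^*$ be its value at $f^*$. Given any $T>0$, the feedback of \cite{KMK} is
\begin{equation}\label{fb}
D(t)={\rm sat}\big(D^*+T^{-1}\ln(y(jT)/y^*)\big),\qquad jT\le t<(j+1)T,
\end{equation}
where sat is the projection onto $[D_{\min},D_{\max}]$. By \cite[Theorem 1]{KMK}, there are $\sigma>0$ and $\kappa\in\mathcal K_\infty$ such that all closed-loop solutions satisfy
\begin{equation}\label{est}
w(t)\le e^{-\sigma t}\kappa(w(0))\quad\text{for all }t\ge0.
\end{equation}

We call any probability density of class $PC^1$ on $[0,A]$ an \emph{admissible kernel}. For any given $\mu$ and $D^*$, each admissible kernel has the form \eqref{kernel} for some birth modulus. Its tail, mean generation time, and gap are
\[
S(a)=\int_a^\infty G(r)\dd r,\qquad m=\int_0^AaG(a)\dd a,\qquad
\varepsilon=\inf\{-\re\lambda:\ \lambda\ne0,\ \hat G(\lambda)=1\}.
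\]
The gap is positive. The following routine consequence of \cite{KMK} and the ergodic theorem explains its role. We prove it in Appendix \ref{a:prop}.

\begin{proposition}\label{prop}
For each $\sigma\in(0,\varepsilon)$, the feedback \eqref{fb} gives \eqref{est} for some $\kappa\in\mathcal K_\infty$. For each $\sigma>\varepsilon$, there are initial profiles arbitrarily close to $f^*$ for which $e^{\sigma t}w(t)$ is unbounded under every control.
\end{proposition}

Hence $m\varepsilon$ is the supremum of the achievable decay rates per generation. For $R>1$, we set
\[
\Lambda(R)=\sup\{m\varepsilon:\ G\text{ is admissible on some }[0,A]\text{ and }A/m=R\}.
\]

\begin{theorem}\label{main}
The number $\Lambda(R)$ is finite for each $R>1$, and the following hold.

{\rm(a)} As $R\to\infty$,
\begin{equation}\label{asym}
\Lambda(R)=e^\gamma\left(\ln R+\ln\ln R+\gamma+\ln2-\tfrac12\right)+o(1).
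\end{equation}

{\rm(b)} If a sequence of admissible kernels satisfies $A/m\to\infty$ and $m\varepsilon/\ln(A/m)\to e^\gamma$, then $S(e^{-\gamma}mu)\to\rho(u)$ uniformly for $u\ge0$.

{\rm(c)} Every admissible kernel satisfies
\begin{equation}\label{ineq}
m\le\frac A2+\frac{1-e^{-\varepsilon A}}{2\varepsilon}.
\end{equation}
If $1<R\le1.48$, then $\Lambda(R)=\xi(R)/R$, where $\xi(R)$ is the positive solution of $(1-e^{-\xi})/\xi=2/R-1$.
\end{theorem}

\subsection{Discussion on Theorem \ref{main}}
By Proposition \ref{prop}, the limit $\Lambda(R)$ applies to all controllers, including those that know the model and measure the whole profile. For suitable birth moduli, it is approached by \eqref{fb} with any sampling period.

Part (b) describes the fastest populations for large $R$. In the limit, no reproduction occurs before the age $e^{-\gamma}m\approx0.56\,m$. With that age as the time unit, the limiting kernel is $-\rho'(a)=\rho(a-1)/a$ for $a>1$. This kernel has unbounded support, and by \eqref{rhohat} below, it has no nonzero Lotka root. Part (a) measures how much of its infinite gap can be retained when the reproductive age is bounded.

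The proof borrows several classical ideas. For the upper bound in (a), we combine the positivity of the harmonic renewal measure \cite{GOT} with a second positivity that comes from the location of the roots. This strategy is modeled on the use of explicit formulas to bound discriminants \cite{Odl}. For the lower bound, we modify Kingman's finite Dirichlet approximation \cite{King} by a cutoff that changes sign, and then add a reflected copy, as in Hermite--Biehler theory \cite{Levin}. The main difficulty is to show that the resulting birth modulus is nonnegative. For this we use the saddle point method, much as it is used for $\rho$ in \cite[Chapter III.5]{Ten}. Part (c) uses the energy delay property of minimum phase signals \cite{Rob}.

\section{Background: Renewal Equations and Dickman's Function}
The solutions of \eqref{pde} have the form
\begin{equation}\label{dec}
f(t,a)=f^*(a)\exp\Big(\int_0^t(D^*-D(r))\dd r\Big)v(t-a),\qquad v(t)=\int_0^AG(a)v(t-a)\dd a,
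\end{equation}
where $v(-a)=f(0,a)/f^*(a)$ for $a\in[0,A]$. The function $v$ stays between its minimum and maximum on $[-A,0]$; see \cite{KMK,KK}. We use the following standard form of the ergodic theorem \cite[Chapter I]{DGVW}.

\begin{lemma}\label{erg}
For each $\sigma\in(0,\varepsilon)$, there is a constant $C$ such that each solution $v$ in \eqref{dec} has a limit $v_\infty$ and satisfies $|v(t)-v_\infty|\le Ce^{-\sigma t}\max_{[-A,0]}|v|$ for all $t\ge-A$.
\end{lemma}

We need two facts about $\rho$. First, for $s>0$,
\begin{equation}\label{rhohat}
\int_0^\infty e^{-su}\rho(u)\dd u=\frac1s\exp\Big(-\int_1^\infty\frac{e^{-su}}u\dd u\Big)=\exp\Big(\gamma-\int_0^s\frac{1-e^{-u}}u\dd u\Big);
\end{equation}
see \cite[Chapter III.5]{Ten}. Second, let $(X_1,\dots,X_j)$ have the symmetric Dirichlet distribution with parameter $\alpha$. If $j\to\infty$ and $j\alpha\to1$, then
\begin{equation}\label{king}
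\mathbb P\big(a\max_lX_l\le1\big)\to\rho(a)\quad\text{uniformly for }a\ge0;
\end{equation}
see \cite{King,ABT}. We also use the following version of a classical fact about minimum phase functions.

\begin{lemma}\label{refl}
Let $h\in L^1([0,A];\mathbb R)$. Assume that in the half-plane $\re s\ge0$, the function $\hat h$ has no zeros and $s\hat h(s)\to1$ as $s\to\infty$. Then $\Theta(s)=e^{-As}\hat h(-s)/\hat h(s)$ satisfies $|\Theta|\le1$ there, and $A+2\re(\hat h'/\hat h)(i\omega)\ge0$ for all real $\omega$.
\end{lemma}

\begin{proof}
The numerator of $\Theta$ is the transform of $h(A-\cdot)$, so it is bounded. Thus $\Theta$ is analytic and $O(1+|s|)$ in the half-plane, and $|\Theta|=1$ on its boundary. The Phragm\'en--Lindel\"of theorem gives $|\Theta|\le1$. The derivative of $\ln|\Theta(x+i\omega)|$ at $x=0$ is therefore nonpositive, which is the second assertion.
\end{proof}

For an admissible kernel, $\hat S(s)=(1-\hat G(s))/s$ and $\hat S(0)=m$. Also, $\hat G$ and $\hat G'$ are $O(1/|s|)$ in each right half-plane. Hence Lemma \ref{refl} applies to $h(a)=e^{\sigma a}S(a)$ whenever $0<\sigma<\varepsilon$.

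\section{Key Lemmas}
For an admissible kernel, we define $N(t)=t\sum_{j\ge1}G^{*j}(t)/j$. Then $N\ge0$, and
\begin{equation}\label{harm}
s\hat S(s)=\exp\Big(-\int_0^\infty e^{-st}\frac{N(t)}t\dd t\Big)\quad\text{when }\re s>0.
\end{equation}
The first lemma says that a large gap forces $N$ to be close to $1$, with an error that depends only on $A$.

\begin{lemma}\label{key}
Let $G$ be admissible with $\varepsilon>1$. Then $e^t(N(t)-1)$ is in $L^2(0,\infty)$, and
\begin{equation}\label{mean}
\ln(e^{-\gamma}m)=\ln L-\int_0^L\frac{N(t)}t\dd t-\int_L^\infty\frac{N(t)-1}t\dd t
\end{equation}
for each $L>0$. If $g\in L^1(\mathbb R)$ is continuous, vanishes on $(-\infty,0]$, and satisfies $|\hat g(i\omega)|\le c_1(1+\omega^2)^{-1}+c_2(1+\omega^2)^{-2}$ with $c_1,c_2\ge0$, then
\begin{equation}\label{test}
\Big|\int_0^\infty g(t)e^t(N(t)-1)\dd t\Big|\le A\Big(\frac{c_1}2+\frac{c_2}4\Big).
\end{equation}
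\end{lemma}

To check the hypothesis on $g$, we use the bound $(1+\omega^2)|\hat g(i\omega)|\le\|g\|_*$ for absolutely continuous $g$, where $\|g\|_*$ is $\|g\|_1$ plus the total variation of $g'$. The second lemma lets us use distributions that have an atom at the maximum age.

\begin{lemma}\label{smooth}
Let $\sigma>0$. Let $S$ be absolutely continuous and nonincreasing on $[0,A]$, with $S(0)=1$ and $S(A)=e^{-\sigma A}$, and set $m=\int_0^AS(a)\dd a$. If $\hat S(s)\ne0$ when $\re s>-\sigma$, then $\Lambda(R)\ge\sigma m$ for all $R>A/m$.
\end{lemma}

We prove these lemmas in Appendices \ref{a:key} and \ref{a:smooth}.

\section{Proof of Theorem \ref{main}}

\subsection{Upper Bound in Part (a)}
Assume first that $\varepsilon>1$ and $A\ge2$, and set $L=\ln(2A)$. Implied constants in this subsection are absolute. Let $\phi(x)=e^{-x}$ for $x\ge0$ and $\phi(x)=e^x(1-2x+2x^2)$ for $x\le0$. Direct calculations give
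\[
0\le e^x\phi(x)\le1,\qquad\int_{-\infty}^0e^x\phi(x)\dd x=\frac32,\qquad
\hat\phi(i\omega)=\frac8{(1+i\omega)(1-i\omega)^3}.
\]
For $t\ge0$, define
\[
\theta(t)=\frac{\min\{t,1\}}{\max\{t,L\}}\,e^{t-L}\phi(t-L)\quad\text{and}\quad g(t)=e^{-t}\theta(t).
\]
Then $\theta(t)\le1/t$, with equality for $t\ge L$. Since $N\ge0$, formula \eqref{mean} gives
\begin{equation}\label{up1}
\ln(e^{-\gamma}m)\le\ln L-\int_0^L\theta(t)\dd t-\int_0^\infty\theta(t)(N(t)-1)\dd t.
\end{equation}
The first integral is $3/(2L)+O(L^{-2})$.

To bound the second, let $g_1(t)=g(t)-L^{-1}e^{-L}\phi(t-L)$ for $t\in\mathbb R$. This function equals $e^{-t}(1/t-1/L)$ for $t\ge L$, vanishes on $[1,L]$, and equals $(\max\{t,0\}-1)L^{-1}e^{-L}\phi(t-L)$ for $t\le1$. Hence $\|g_1\|_*=O(e^{-L}L^{-2})$. We apply \eqref{test} with $c_1=\|g_1\|_*$ and $c_2=8e^{-L}/L$. Since $e^L=2A$, the second integral in \eqref{up1} has modulus at most $1/L+O(L^{-2})$. Exponentiating gives
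\[
e^{-\gamma}m\le L-\tfrac12+O(1/L).
\]

Now let $G$ be any admissible kernel with $A/m=R$, and let $2\le X<m\varepsilon$. A change of the time unit makes the mean equal to $X$, the maximum age equal to $RX$, and the gap larger than $1$. Therefore
\begin{equation}\label{up2}
e^{-\gamma}X\le\ln(2RX)-\tfrac12+O\big(1/\ln(2RX)\big).
\end{equation}
This bounds $X$ for each fixed $R$, so $\Lambda(R)$ is finite. As $R\to\infty$, it gives $X\le(e^\gamma+o(1))\ln R$, so $\ln X\le\ln\ln R+\gamma+o(1)$. Substituting this into \eqref{up2} gives the upper bound in \eqref{asym}.

\subsection{Lower Bound in Part (a)}
Fix $Q\ge1$ and $\delta\in(0,1/6)$, and set $b=(1+1/Q)^{-1}(1+1/(2Q))^{-1}\in[1/3,1)$. Fix $B>0$ so large that
\begin{equation}\label{B}
\frac{be^B}{1+be^B}>1-\delta\quad\text{and}\quad\ln(1+be^B)-\frac{Bbe^B}{1+be^B}<0.
\end{equation}
This is possible because the last expression tends to $\ln b$ as $B\to\infty$. In this subsection and in the proofs of its claims, $n$ is a sufficiently large integer, and constants may depend on $Q$, $\delta$, and $B$, but not on $n$. Define $\alpha$, $\sigma>1$, and $q$ by
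\[
\alpha=1/n,\qquad e^\sigma=2\sigma n,\qquad q=Q\sigma.
\]
Then $\sigma=\ln n+\ln\ln n+\ln2+o(1)$. On the unit interval, we set
\[
\chi(t)=(1-t^q)\big(1-(Q+1)t^q\big),\qquad
\psi(t)=\frac{t^{\alpha-1}\chi(t)}{\Gamma(\alpha)},\qquad
\nu(t)=-\frac{t^\alpha\chi'(t)}{\Gamma(1+\alpha)}.
\]
Note that $|\chi|\le Q$ and $|\chi'(t)|\le(Q+2)qt^{q-1}$. Writing a convolution as an integral over a simplex gives
\begin{equation}\label{dir}
\psi^{*j}(a)=\frac{a^{j\alpha-1}}{\Gamma(j\alpha)}\rho_j(a),\quad\text{where}\quad\rho_j(a)=\mathbb E\prod_{l=1}^j\chi(aX_l)
\end{equation}
and $(X_1,\dots,X_j)$ is symmetric Dirichlet with parameter $\alpha$. Hence $S_1=\psi^{*n}=\rho_n$ is Lipschitz on $[0,\infty)$, satisfies $S_1(0)=1$, and vanishes on $[n,\infty)$. Set $G_1=-S_1'$ and $\Psi(z)=\hat S_1(-z)$. Then $\hat G_1(-z)=1+z\Psi(z)$ and
\begin{equation}\label{Psi}
\Psi(z)=\Big(\frac{1+J(z)/n}{\Gamma(1+\alpha)}\Big)^n,\quad\text{where}\quad
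J(z)=\int_0^1\big(e^{zt}\chi(t)-1\big)t^{\alpha-1}\dd t.
\end{equation}
We write $z=x+i\omega$. The following four claims are proved in the appendices.

\begin{claim}\label{c1}
If $x\ge2$ and $|\omega|\le e^{4x}$, then
\begin{equation}\label{J}
J(z)=e^z\big(F(z)+O(x^{-2})\big),\quad\text{where}\quad F(z)=\frac{1-z/(2\sigma)}{z(1+z/q)(1+z/(2q))}.
\end{equation}
If $|z|\ge1$ and $|\arg(-z)|\le3\pi/4$, then $-z\Psi(z)=(1-E(z)/n)^n$, where
\begin{equation}\label{E}
E(z)=(-z)^{\alpha-1}\int_0^1e^{zt}\frac{\nu(t)}t\dd t+O\big(e^{\max\{x,0\}}|z|^{\alpha-2}\big)=O\big(e^{\max\{x,0\}}|z|^{\alpha-1}\big).
\end{equation}
\end{claim}

\begin{claim}\label{c2}
There are constants $x_0\ge16$ and $c>0$ such that the following hold for $x\in[x_0,\sigma+B]$. We have $J(x)=e^xF(x)(1+O(1/x))\asymp e^x/x$. On the disc with center $x$ and radius $x/8$, we have $(\log J)'=1+O(1/x)$ and $(\log J)''=O(x^{-2})$. Also,
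\begin{equation}\label{ridge}
|J(x+i\omega)|\le\big(1-c\min\{1,\omega^2/x^2\}\big)J(x)\quad\text{when }|\omega|\le e^{4x}.
\end{equation}
In particular, $J(x)/n=(b+o(1))e^{x-\sigma}$ when $x-\sigma$ is bounded.
\end{claim}

\begin{claim}\label{c3}
In the half-plane $\re z\le\sigma$, the function $\Psi$ has no zeros, and $-z\Psi(z)\to1$ as $z\to\infty$.
\end{claim}

\begin{claim}\label{c4}
The function $\Delta(a)=e^{\sigma a}\min\{G_1(a),2\sigma S_1(a)-G_1(a)\}$ satisfies $\Delta\ge0$ on $(0,(1-\delta)n]$, $\Delta\ge1$ on $[\delta n,2\delta n]$, and $\Delta\ge-1$ on $[(1-\delta)n,n]$.
\end{claim}

The function $G_1$ can be negative near the end of its support. We correct this by adding a reflected copy. Set $h(a)=e^{\sigma a}S_1(a)$, $A=(1+\delta)n$, and
\[
S(a)=e^{-\sigma a}\big(h(a)+h(A-a)\big)\quad\text{for }a\in[0,A].
\]
Then $S(0)=1$ and $S(A)=e^{-\sigma A}$. Since $\Delta=\sigma h-|h'|$, we have
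\[
-e^{\sigma a}S'(a)=(\sigma h-h')(a)+(\sigma h+h')(A-a)\ge\Delta(a)+\Delta(A-a).
\]
If one term on the right is negative, then its argument is in $[(1-\delta)n,n]$, so the other argument is in $[\delta n,2\delta n]$. Claim \ref{c4} therefore shows that $S$ is nonincreasing.

Since $\hat h(s)=\Psi(\sigma-s)$, Claim \ref{c3} lets us apply Lemma \ref{refl} to $h$ on $[0,n]$. With $\Theta$ from that lemma, we get
\[
\hat S(s-\sigma)=\hat h(s)\big(1+e^{-\delta ns}\Theta(s)\big)\ne0\quad\text{when }\re s>0.
\]
Thus $S$ satisfies the assumptions of Lemma \ref{smooth}.

Its integral is $m=\Psi(0)+e^{-\sigma A}\Psi(2\sigma)$. By \eqref{J}, $J(2\sigma)/n=O(e^\sigma/\sigma)$, so the second term has modulus at most $e^{-\delta\sigma n}$. Also, $\Gamma(1+\alpha)^{-n}=e^\gamma+O(\alpha)$ and
\[
J(0)=-\frac{Q+2}{q+\alpha}+\frac{Q+1}{2q+\alpha}=-\frac{Q+3}{2Q\sigma}+O(\alpha).
\]
Hence $e^{-\gamma}\sigma m=\sigma-\frac12-\frac3{2Q}+o(1)$, and $m\to e^\gamma$. Given a large $R$, take $n=\lfloor e^\gamma R/(1+2\delta)\rfloor$. Then $A/m<R$, and Lemma \ref{smooth} gives
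\[
e^{-\gamma}\Lambda(R)\ge\ln R+\ln\ln R+\gamma+\ln2-\tfrac12-\tfrac3{2Q}-\ln(1+2\delta)+o(1).
\]
Since $Q$ can be arbitrarily large and $\delta$ arbitrarily small, part (a) follows.

\subsection{Part (b)}
Choose the time units so that $\varepsilon>1$ and $\varepsilon\to1$ along the sequence, and set $\ell=e^{-\gamma}m$. The assumptions give $\ell\to\infty$ and $\ln A=(1+o(1))\ell$. Fix $\delta>0$ and a smooth function $\beta$ with values in $[0,1]$ that is $0$ on $[0,1+\delta]$ and $1$ on $[1+2\delta,\infty)$. For fixed $s\ge0$, the function $g(t)=e^{-t-st/\ell}\beta(t/\ell)/t$ satisfies $\|g\|_*=O(e^{-(1+\delta)\ell})$. Hence \eqref{test} gives
\begin{equation}\label{rig}
\int_0^\infty e^{-su}\beta(u)\frac{N(\ell u)-1}u\dd u\to0.
\end{equation}
Combining the case $s=0$ with \eqref{mean} for $L=\ell$, we obtain
\[
\int_0^\infty(1-\beta(u))\frac{N(\ell u)}u\dd u=\int_1^\infty\frac{1-\beta(u)}u\dd u+o(1)\le2\delta+o(1).
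\]
Since $N\ge0$ and $\delta$ is arbitrary, this and \eqref{rig} imply that
\[
\int_0^\infty e^{-su}\frac{N(\ell u)}u\dd u\to\int_1^\infty\frac{e^{-su}}u\dd u\quad\text{for each }s>0.
\]
By \eqref{harm} and \eqref{rhohat}, the Laplace transform of $S(\ell\,\cdot)$ converges to that of $\rho$ on $[0,\infty)$. These functions decrease from $1$ to $0$, and $\rho$ is continuous. The continuity theorem for Laplace transforms now gives uniform convergence.

\subsection{Part (c)}
Let $0<\sigma<\varepsilon$ and $h(a)=e^{\sigma a}S(a)$. The transform of $h(A-\cdot)$ is $\Theta\hat h$. By Lemma \ref{refl}, multiplication of transforms by $\Theta$ is a causal contraction of $L^2(0,\infty)$. Therefore
\[
\int_0^{A/2}h(A-a)^2\dd a\le\int_0^{A/2}h(a)^2\dd a\le\int_0^{A/2}e^{2\sigma a}\dd a.
\]
The Cauchy--Schwarz inequality then gives
\[
\int_{A/2}^AS(a)\dd a=e^{-\sigma A}\int_0^{A/2}e^{\sigma a}h(A-a)\dd a\le\frac{1-e^{-\sigma A}}{2\sigma}.
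\]
Adding $\int_0^{A/2}S(a)\dd a\le A/2$ and letting $\sigma\to\varepsilon$ proves \eqref{ineq}. Since $(1-e^{-\xi})/\xi$ is decreasing, $\Lambda(R)\le\xi(R)/R$ for $1<R<2$.

For the reverse inequality, let $1<R'<R\le1.48$. Take $A=2$ and $\sigma=\xi(R')/2$. Then $\sigma<4/3$, because $\frac38(1-e^{-8/3})<0.35<2/1.48-1$. Define
\begin{equation}\label{ext}
S(a)=\min\{1,e^{-2\sigma(a-1)}\}\quad\text{for }a\in[0,2].
\end{equation}
This function has integral $2/R'$ and satisfies $S(2)=e^{-2\sigma}$. Also,
\[
\hat S(-\sigma+i\zeta)=\frac{2e^{-i\zeta}H(\zeta)}{\sigma^2+\zeta^2},\quad\text{where}\quad H(\zeta)=\sigma e^\sigma+\zeta\sin\zeta-\sigma\cos\zeta.
\]
For large integers $j$, Rouch\'e's theorem shows that $H$ has as many zeros as $\zeta\sin\zeta$ in the square $|\re\zeta|,|{\rm Im}\,\zeta|\le(2j+\frac12)\pi$, namely $4j+2$. Two of them are $\pm i\sigma$. The function $H$ is even and is positive at the multiples of $\pi$. It is negative at $5\pi/3+2\pi l$ for all integers $l\ge0$, because
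\[
\sigma e^\sigma-\sigma/2<4.4<5\pi\sqrt3/6.
\]
This gives $4j$ real zeros in the square. Hence $\pm i\sigma$ are simple and are the only nonreal zeros, so all zeros of $\hat S$ lie on $\re s=-\sigma$. Lemma \ref{smooth} gives $\Lambda(R)\ge\xi(R')/R'$. Letting $R'\to R$ completes the proof of the theorem.

\section{Example}
Take $A=2$, as in the simulations of \cite{KMK}, and suppose that $m=1.5$. Then $R=4/3$ and $\xi(R)\approx1.594$. By Theorem \ref{main}(c), the supremum of the rates $\sigma$ in \eqref{est}, over all birth moduli with these two parameters and all controllers, is about $0.797$. This corresponds to multiplying the error by about $0.30$ per generation. The supremum is approached by smoothing the distribution \eqref{ext}. That distribution has no births before the age $1$, an exponentially decreasing density on $(1,2)$, and about one fifth of its mass at the age $2$.

\section{Conclusions}
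For an age-structured chemostat with constant substrate, the maximum reproductive age and the mean generation time impose a finite limit on the rate of stabilization. We determined this limit exactly when their ratio is at most $1.48$, and up to a vanishing error per generation when the ratio tends to infinity. We have not found $\Lambda(R)$ exactly for $R>1.48$, and we have not estimated the error term in \eqref{asym}. It would also be interesting to know how far the limit can be exceeded when the removal rate depends on age, since the control then acts on the shape of the profile.

\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{A.\arabic{section}}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendices}

\section{Proof of Proposition \ref{prop}}\label{a:prop}
Let $\sigma<\sigma'<\varepsilon$, and set $\eta(t)=\ln v_\infty+\int_0^t(D^*-D(r))\dd r$. Since $e^{-w(0)}\le v\le e^{w(0)}$, Lemma \ref{erg} and \eqref{dec} show that $\ln(f(t,a)/f^*(a))$ and $\ln(y(t)/y^*)$ both equal $\eta(t)+O(e^{2w(0)-\sigma't})$.

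By \cite[Theorem 1]{KMK}, estimate \eqref{est} holds for some pair $(\sigma_0,\kappa_0)$. Hence the saturation in \eqref{fb} is inactive after a time that is bounded in terms of $w(0)$. From then on,
\[
\eta((j+1)T)=\eta(jT)-\ln(y(jT)/y^*)=O(e^{2w(0)-\sigma'jT}),
\]
and $\eta$ is affine between sampling times. Thus $w(t)\le C(w(0))e^{-\sigma't}$ for all $t\ge0$, where $C$ is positive, continuous, and nondecreasing. Interpolating with $w(t)\le\kappa_0(w(0))$ gives \eqref{est} with $\kappa=\kappa_0^{1-\sigma/\sigma'}C^{\sigma/\sigma'}$.

If $\sigma>\varepsilon$, then $\hat G(\lambda)=1$ for some nonreal $\lambda$ with $-\sigma<\re\lambda<0$. Take $v(t)=1+c\re e^{\lambda t}$ with a small $c>0$. For every control, $2w(t)$ is at least the oscillation of $\ln v$ on $[t-A,t]$. When $t$ is a positive integer multiple of $2\pi/|{\rm Im}\,\lambda|$, this oscillation is at least a positive constant times $e^{t\re\lambda}$. Hence $e^{\sigma t}w(t)$ is unbounded.

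\section{Proof of Lemma \ref{key}}\label{a:key}
Logarithmic differentiation of \eqref{harm} gives
\[
\int_0^\infty e^{-st}(N(t)-1)\dd t=\frac{\hat S'(s)}{\hat S(s)}=-\frac{\hat G'(s)}{1-\hat G(s)}-\frac1s
\]
when $\re s>0$. The right side is analytic and $O(1/(1+|s|))$ in $\re s\ge-1$. By the Paley--Wiener theorem, $e^t(N(t)-1)$ is in $L^2(0,\infty)$, with Fourier transform $(\hat S'/\hat S)(-1+i\omega)$. Formula \eqref{mean} follows by letting $s\downarrow0$ in \eqref{harm} and using $\int_L^\infty t^{-1}e^{-st}\dd t=-\gamma-\ln(sL)+o(1)$.

By Lemma \ref{refl}, the even function $W(\omega)=A+2\re(\hat S'/\hat S)(-1+i\omega)$ is nonnegative. If $g$ is continuous and both $g$ and its Fourier transform are integrable, then Parseval's identity gives
\begin{equation}\label{pars}
\frac1{2\pi}\int_{\mathbb R}\hat g(i\omega)W(\omega)\dd\omega=Ag(0)+\int_{\mathbb R}g(t)e^{|t|}(N(|t|)-1)\dd t.
\end{equation}
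Since $S\ge0$, the function $\ln\hat S$ is decreasing and convex on the real line. Hence
\[
\int_0^\infty(N(t)-1)\dd t=(\ln\hat S)'(0)\le0,\qquad\int_0^\infty t(N(t)-1)\dd t=-(\ln\hat S)''(0)\le0.
\]
Using \eqref{pars} for $e^{-|t|}/2$ and for $(1+|t|)e^{-|t|}/4$, we get
\[
\frac1{2\pi}\int_{\mathbb R}\frac{W(\omega)}{1+\omega^2}\dd\omega\le\frac A2\quad\text{and}\quad
\frac1{2\pi}\int_{\mathbb R}\frac{W(\omega)}{(1+\omega^2)^2}\dd\omega\le\frac A4.
\]
Since $W\ge0$, inequality \eqref{test} follows from these bounds and \eqref{pars}.

\section{Proof of Lemma \ref{smooth}}\label{a:smooth}
Let $P$ be the probability measure with density $-S'$ on $(0,A)$ and with an atom of mass $e^{-\sigma A}$ at $A$. Then $1-\hat P(s)=s\hat S(s)$. Let $G_j=P*\varphi_j$, where $\varphi_j$ is a smooth probability density supported in $(0,1/j)$. The means $m_j$ tend to $m$, so $G_j$ is admissible on $[0,Rm_j]$ for large $j$.

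Fix $\sigma'\in(0,\sigma)$. In the half-plane $\re s\ge-\sigma'$, we have $|\hat\varphi_j|\le e^{\sigma'/j}$, and the Riemann--Lebesgue lemma gives $\limsup_{s\to\infty}|\hat P(s)|\le e^{(\sigma'-\sigma)A}<1$. For large $j$, the zeros of $1-\hat G_j$ in this half-plane therefore lie in a fixed compact set. The only zero of $1-\hat P$ there is the simple zero at $0$. By Hurwitz's theorem, the same holds for $1-\hat G_j$ when $j$ is large. Thus $\Lambda(R)\ge\sigma'm_j$. We let $j\to\infty$ and then $\sigma'\to\sigma$.

\section{Proof of Claim \ref{c1}}
For $0\le t\le1$, we have
\begin{equation}\label{crude}
|e^{zt}\chi(t)-1|\le Qe^{t\max\{x,0\}}\min\{2,|z|t\}+(Q+2)t^q.
\end{equation}
Hence the interval $[0,1/2]$ contributes $O(xe^{x/2})$ to $J(z)$ when $x\ge2$ and $|\omega|\le e^{4x}$. On $[1/2,1]$, the term $-1$ in the integrand contributes $O(1)$. For the other term, put $t=1-r$. Then $t^{\alpha-1}=1+O(r)$ and $0\le e^{-qr}-t^q\le qr^2e^{-qr}\le r$. Extending the integral to all $r\ge0$ costs $O(e^{x/2})$, so
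\[
J(z)=e^z\int_0^\infty e^{-zr}(1-e^{-qr})\big(1-(Q+1)e^{-qr}\big)\dd r+O(e^xx^{-2}).
\]
The integral equals $1/z-(Q+2)/(z+q)+(Q+1)/(z+2q)=F(z)$, which proves \eqref{J}.

Next let $s=-z$. Writing $\chi(t)=-\int_t^1\chi'(r)\dd r$ gives
\[
s^\alpha\hat\psi(s)=1-\frac{E(z)}n,\quad\text{where}\quad E(z)=-\frac1{\Gamma(1+\alpha)}\int_0^1\chi'(t)\Gamma(\alpha,st)\dd t
\]
and $\Gamma(\alpha,\cdot)$ is the upper incomplete gamma function. If $|\arg\zeta|\le3\pi/4$, then $|1+r/\zeta|\ge2^{-1/2}$ for all $r\ge0$, so
\[
\Gamma(\alpha,\zeta)=\zeta^{\alpha-1}e^{-\zeta}\int_0^\infty e^{-r}(1+r/\zeta)^{\alpha-1}\dd r=\zeta^{\alpha-1}e^{-\zeta}\big(1+O(1/|\zeta|)\big).
\]
Since $\int_0^1|\chi'(t)|t^{-2}\dd t=O(1)$, this proves \eqref{E}.

\section{Proof of Claim \ref{c2}}
We have
\[
\frac{|F(x+i\omega)|^2}{F(x)^2}\le\frac{1+\omega^2(2\sigma-x)^{-2}}{1+\omega^2\big(x^{-2}+(q+x)^{-2}\big)}.
\]
With $\tau=x/\sigma$, the coefficient of $\omega^2$ in the denominator exceeds the one in the numerator by
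\[
x^{-2}\Big(1+\frac{\tau^2}{(Q+\tau)^2}-\frac{\tau^2}{(2-\tau)^2}\Big).
\]
The factor in parentheses has a positive lower bound on a neighborhood of $[0,1]$. Hence \eqref{ridge} holds with $F$ in place of $J$.

On the disc with center $x$ and radius $x/4$, we have $|F|\asymp1/x$. If $x_0$ is large, then \eqref{J} gives $J(z)=e^zF(z)e^{\zeta(z)}$ there, where $\zeta$ is analytic, real on the real axis, and $O(1/x)$. Cauchy's estimates give $\zeta'=O(x^{-2})$ and $\zeta''=O(x^{-3})$ on the disc of radius $x/8$. This proves the assertions about $J(x)$ and $\log J$.

It also gives $\re\zeta(x+i\omega)-\zeta(x)=O(\omega^2/x^3)$ for $|\omega|\le x/8$. After increasing $x_0$ and decreasing $c$, we obtain \eqref{ridge} in that range. For $x/8\le|\omega|\le e^{4x}$, the ratio $|F(x+i\omega)|/F(x)$ is bounded away from $1$, while the error in \eqref{J} is $O(J(x)/x)$. This gives \eqref{ridge} in the remaining range. The last assertion follows because $2\sigma F(x)\to b$ when $x-\sigma$ is bounded.

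\section{Proof of Claim \ref{c3}}
Let $x\le\sigma$. There are three cases.

Case 1: $|z|\ge e^{2\sigma}$. By \eqref{E}, $|E(z)|<1$, and $E(z)\to0$ as $z\to\infty$. This gives both assertions in this region.

Case 2: $|z|\le e^{2\sigma}$ and $x\le\sigma/2$. By \eqref{crude}, $|J(z)|=O(\sigma e^{\sigma/2})$, which is less than $n$.

Case 3: $|z|\le e^{2\sigma}$ and $x\ge\sigma/2$. Then $|\omega|\le e^{4x}$, so Claim \ref{c2} gives $|J(z)|\le J(x)\le J(\sigma)=(b+o(1))n<n$.

In the last two cases, $\Psi(z)\ne0$ by \eqref{Psi}.

\section{Proof of Claim \ref{c4}}
\emph{Step 1: Bounded ages.} Fix $a_0\ge1$. We show that $\Delta\ge0$ on $(0,a_0]$ for large $n$.

For $a\le a_0$, at most $2a_0$ factors of the product in \eqref{dir} have arguments above $1/2$, and the other factors lie in $[0,1]$. Hence the product is bounded by $Q^{2a_0}$ in modulus. It vanishes if $a\max_lX_l\ge1$. For fixed $r<1$, it is $1+O(r^{q-1})$ if $a\max_lX_l\le r$. By \eqref{king}, $\rho_n$ and $\rho_{n-1}$ therefore converge to the positive function $\rho$, uniformly on $[0,a_0]$.

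We have $n(t\psi)'=\psi-\nu$, so $\hat\nu=\hat\psi+ns\hat\psi'$. The transform of $aG_1(a)$ is $(s\hat\psi^n)'=\hat\nu\hat\psi^{n-1}$. Thus
\begin{equation}\label{conv}
aG_1(a)=\int_0^{\min\{a,1\}}\nu(t)\frac{(a-t)^{-\alpha}}{\Gamma(1-\alpha)}\rho_{n-1}(a-t)\dd t.
\end{equation}
In particular, $G_1$ is continuous on $(0,\infty)$. Since $\nu(t)=O(qt^{q-1})$, replacing the fraction in \eqref{conv} by $1$ costs $O(q\alpha)=o(1)$. The same bound shows that $\nu$ is bounded in $L^1$ and concentrates at $t=1$. Hence
\[
aG_1(a)=(1-\chi(a))\rho(a-1)+o(1)\quad\text{uniformly on }(0,a_0].
\]
If $a^q\ge1/2$, then $\chi(a)\le0$, so $G_1(a)>0$. If $a^q\le1/2$, then $\nu\ge0$ on $[0,a]$, so $G_1(a)\ge0$ by \eqref{conv}. Also, $G_1=O(1)$ on $(0,a_0]$, where we use the bound $aG_1(a)=O(qa^{q-1})$ for $a\le1/2$. Since $S_1\ge\rho(a_0)/2$ there and $\sigma\to\infty$, we get $G_1\le2\sigma S_1$, as required.

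\medskip
\emph{Step 2: Estimates on vertical lines.} Let $x\in[x_0,\sigma+B]$, $u=e^x/x$, $\Omega=e^{4x}$, and $K=\log\Psi$. We may increase $x_0$, and $c$ denotes positive constants. Claim \ref{c2} gives $J(x)\asymp u=O(n)$. At the real point $x$, we therefore have
\begin{equation}\label{K}
K\asymp u,\qquad K'=\frac{nJ'}{n+J}\asymp u,\qquad K''=\frac{n^2J''+nJ^2(\log J)''}{(n+J)^2}\asymp u.
\end{equation}
For $|\omega|\le1$, the same claim gives $J(z)=J(x)re^{i\vartheta}$ with $1/2\le r\le1$ and $|\omega|/2\le|\vartheta|\le3|\omega|/2$. On this segment, $|n+J(z)|\ge n$ and the first three derivatives of $J$ are $O(u)$, so $K'''(z)=O(u)$. Moreover,
\[
|n+J(z)|^2\le(n+J(x))^2-nJ(x)(1-\cos\vartheta).
\]
Using this for $|\omega|\le1$ and \eqref{ridge} for $|\omega|\ge1$, we obtain
\begin{equation}\label{decay}
\frac{|\Psi(z)|}{\Psi(x)}\le
\begin{cases}e^{-cu\omega^2},&|\omega|\le1,\\ e^{-cu/x^2},&1\le|\omega|\le\Omega.\end{cases}
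\end{equation}

We next show that for all $a\ge2$,
\begin{equation}\label{inv}
\begin{aligned}
e^{xa}S_1(a)&=\frac1{2\pi}\int_{-\Omega}^\Omega\Psi(z)e^{-i\omega a}\dd\omega+O(1),\\
e^{xa}G_1(a)&=\frac1{2\pi}\int_{-\Omega}^\Omega z\Psi(z)e^{-i\omega a}\dd\omega+O(1).
\end{aligned}
\end{equation}
For $|\omega|\ge\Omega$, Claim \ref{c1} gives $1+z\Psi=E+O(|E|^2)$. Both $|E|^2$ and the remainder in \eqref{E} have integral $O(1)$ over this range. For the main term in \eqref{E}, integration by parts gives
\[
\int_{|\omega|\ge\Omega}(-z)^{\alpha-1}e^{i\omega(t-a)}\dd\omega=O(\Omega^{\alpha-1})\quad\text{for }0\le t\le1,
\]
because $a-t\ge1$. That term therefore contributes $O(e^x\Omega^{\alpha-1})=O(1)$. The constant term of $1+z\Psi$ contributes $O(1)$ on $[-\Omega,\Omega]$. For $S_1$, we argue in the same way from $\Psi=-1/z+O(|E|/|z|)$. These bounds show that the improper inversion integrals converge. By continuity and Fej\'er's theorem, they equal the left sides of \eqref{inv}, which proves \eqref{inv}.

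\medskip
\emph{Step 3: Intermediate ages.} Take $a=K'(x)$. For $|\omega|\le u^{-2/5}$, we have
\[
K(z)-i\omega a=K(x)-K''(x)\omega^2/2+O(u^{-1/5}).
\]
By \eqref{decay}, the rest of each integral in \eqref{inv} is $\Psi(x)\,O(xe^{-cu^{1/5}}+\Omega^2e^{-cu/x^2})$. The $O(1)$ terms are negligible because $\Psi(x)\ge e^{cu}$. Hence
\begin{equation}\label{saddle}
S_1(a)=(1+o(1))\frac{e^{K(x)-xa}}{\sqrt{2\pi K''(x)}}\quad\text{and}\quad G_1(a)=(1+o(1))\,xS_1(a),
\end{equation}
where these $o(1)$ terms tend to zero as $x\to\infty$, uniformly in $n$.

Fix $x_0$ so large that both terms have modulus at most $1/4$. Since $x\le\sigma+B$, we get
\[
\Delta(a)\ge e^{\sigma a}S_1(a)>0\quad\text{on }[K'(x_0),a_1],\quad\text{where }a_1=K'(\sigma+B).
\]
By \eqref{K}, $K'(x_0)$ is bounded independently of $n$, so Step 1 covers all smaller ages. Also, $a_1/n\to be^B/(1+be^B)>1-\delta$. This proves the first assertion of the claim.

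Now let $a=rn$ with $\delta\le r\le2\delta$, and let $K'(x)=a$. Then $u\asymp n$, so $x-\sigma$ is bounded. Claim \ref{c2} and \eqref{K} give $be^{x-\sigma}=r/(1-r)+o(1)$ and $K(x)/n=-\ln(1-r)+o(1)$ as $n\to\infty$. By \eqref{saddle},
\[
n^{-1}\ln\big(e^{\sigma a}S_1(a)\big)=-(1-r)\ln(1-r)+r\ln(b/r)+o(1)
\]
uniformly in $r$. This has a positive lower bound because $\delta\le r<1/3\le b$, which proves the second assertion.

\medskip
\emph{Step 4: Largest ages.} Let $a\ge a_1$. We use \eqref{decay} and \eqref{inv} with $x=\sigma+B$. Since $\Omega=n^{O(1)}$, we get
\[
|\Delta(a)|\le n^{O(1)}\exp\big(K(\sigma+B)-Ba_1\big).
\]
The exponent divided by $n$ tends to the negative number in \eqref{B}. Thus $|\Delta(a)|\le1$ for large $n$. Since $\Delta\ge0$ on $(0,a_1]$, this proves the third assertion.

\begin{thebibliography}{99}
\bibitem{ABT} R. Arratia, A. D. Barbour, and S. Tavar\'e, \emph{Logarithmic Combinatorial Structures: A Probabilistic Approach}, European Mathematical Society, 2003.
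\bibitem{BCF} J.-B. Bardet, A. Christen, and J. Fontbona, Quantitative exponential bounds for the renewal theorem with spread-out distributions, arXiv:1504.06184.
\bibitem{Bax} P. H. Baxendale, Renewal theory and computable convergence rates for geometrically ergodic Markov chains, \emph{Ann. Appl. Probab.} 15 (2005), 700--738.
\bibitem{Coale} A. J. Coale, \emph{The Growth and Structure of Human Populations}, Princeton University Press, 1972.
\bibitem{DGVW} O. Diekmann, S. A. van Gils, S. M. Verduyn Lunel, and H.-O. Walther, \emph{Delay Equations}, Springer, 1995.
\bibitem{FGM} C. Fonte Sanchez, P. Gabriel, and S. Mischler, On the Krein--Rutman theorem and beyond, arXiv:2305.06652.
\bibitem{GOT} P. Greenwood, E. Omey, and J. L. Teugels, Harmonic renewal measures, \emph{Z. Wahrsch. Verw. Gebiete} 59 (1982), 391--409.
\bibitem{HKKD} P.-E. Haacker, I. Karafyllis, M. Krstic, and M. Diagne, Stabilization of age-structured chemostat hyperbolic PDE with actuator dynamics, \emph{Int. J. Robust Nonlinear Control} 34 (2024), 6741--6763.
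\bibitem{KK} I. Karafyllis and M. Krstic, Stability of integral delay equations and stabilization of age-structured models, \emph{ESAIM Control Optim. Calc. Var.} 23 (2017), 1667--1714.
\bibitem{KMK} I. Karafyllis, M. Malisoff, and M. Krstic, Ergodic theorem for stabilization of a hyperbolic PDE inspired by age-structured chemostat, arXiv:1501.04321.
\bibitem{KTK} I. Karafyllis, D. Theodosis, and M. Krstic, Global stability analysis of the age-structured chemostat with substrate dynamics, arXiv:2603.25276.
\bibitem{King} J. F. C. Kingman, Random discrete distributions, \emph{J. Roy. Statist. Soc. Ser. B} 37 (1975), 1--22.
\bibitem{Levin} B. Ya. Levin, \emph{Distribution of Zeros of Entire Functions}, American Mathematical Society, 1980.
\bibitem{MS} M. Michelen and J. Sahasrabudhe, Central limit theorems and the geometry of polynomials, arXiv:1908.09020.
\bibitem{Odl} A. M. Odlyzko, Bounds for discriminants and related estimates for class numbers, regulators and zeros of zeta functions: a survey of recent results, \emph{S\'em. Th\'eor. Nombres Bordeaux} 2 (1990), 119--141.
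\bibitem{Rob} E. A. Robinson, \emph{Random Wavelets and Cybernetic Systems}, Griffin, 1962.
\bibitem{SKK} K. Schmidt, I. Karafyllis, and M. Krstic, Yield trajectory tracking for hyperbolic age-structured population systems, \emph{Automatica} 90 (2018), 138--146.
\bibitem{Ten} G. Tenenbaum, \emph{Introduction to Analytic and Probabilistic Number Theory}, 3rd ed., American Mathematical Society, 2015.
\bibitem{Wachter} K. W. Wachter, Lotka's roots under rescalings, \emph{Proc. Natl. Acad. Sci. USA} 81 (1984), 3600--3604.
\end{thebibliography}

\end{document}
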